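\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\exc}{\operatorname{exc}}

\title{Hidden symmetry:\ The sample complexity of Lie PCA\\ for all irreducible manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of Lie PCA for every irreducible analytic or algebraic manifold, up to a factor of $4/3$ in general and exactly in codimension at most two.
The answer is the largest number of symmetries that the manifold can gain, per added dimension, by being enlarged.
The factor $4/3$ cannot be replaced by $1+o(1)$.
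Up to a constant factor, the same quantity is the number of samples that any method needs in order to learn an orbit of an unknown compact group without tangent spaces.
\end{abstract}

\section{Introduction}

A known symmetry reduces the amount of data that it takes to learn a distribution~\cite{TahmasebiJ:24}.
An unknown symmetry must first be learned, and this costs data of its own.
Cahill, Mixon and Parshall~\cite{CahillMP:20} proposed Lie PCA for this purpose.
Given points $x_i$ on a manifold $M\subseteq\R^d$ and the tangent spaces there, it looks for the matrices $A$ such that each $Ax_i$ is tangent to $M$.
Let $n^\circ(M)$ denote the number of generic points after which only the Lie algebra $\sym(M)$ of the symmetry group survives.
They observed that counting constraints gives
\[
n^\circ(M)\geq n^\star(M):=\frac{d^2-\dim\sym(M)}{d-\dim M},
\]
and they proved equality for subspaces, affine subspaces and two families of quadrics.
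They asked for general results, and in particular, for a description of the manifolds that achieve equality.

Lie PCA has since been developed in several directions.
Ennes and Tinarrage~\cite{EnnesT:23} studied its stability and used it to identify representations of compact groups.
Otto, Zolman, Kutz and Brunton~\cite{OttoZKB:23} treated nonlinear actions and showed that finitely many samples suffice.
For finite groups, Mixon and Vose~\cite{MixonV:24} found sharp bounds on the number of generic orbits that reveal the group.
To our knowledge, there has been no formula, even up to a constant factor, for the sample complexity of a given manifold.

The constraint count is not such a formula.
Let $M$ be the product of the unit sphere in $\R^a$ with the curve $\theta\mapsto(\cos j\theta,\sin j\theta)_{j\in[a]}$ in $\R^{2a}$, so that $d=3a$ and $n^\star(M)\leq\frac32d$.
The matrices with range in $\R^a$ have $ad$ degrees of freedom, only $\binom a2$ of which are symmetries, and they receive just one constraint per sample.
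Thus, $n^\circ(M)\geq\frac{5}{18}d^2$.
The trouble is that replacing the sphere by $\R^a$ adds one dimension to $M$ and many dimensions to its symmetry group.
Similar obstructions are familiar from interpolation problems, where a curve may pass through too few general points because it lies on a special surface~\cite{LandesmanP:16,LarsonV:23}.

In this paper, we show that this is essentially the only obstruction.
Put
\[
n^\sharp(M):=\max_H\frac{\dim H-\dim\sym(M)}{\dim HM-\dim M},
\]
where $H$ ranges over the connected Lie subgroups of $\GL(d)$ whose Lie algebra properly contains $\sym(M)$.
The choice of the largest such group gives $n^\star(M)$.
We prove that every irreducible manifold that spans $\R^d$ satisfies
\[
n^\sharp(M)\leq n^\circ(M)\leq\min\Big\{n^\sharp(M)+\frac{\operatorname{codim}M-1}{2},~\frac43\,n^\sharp(M)\Big\}.
\]
The reason is that whenever two consecutive samples impose the same number of new constraints, the leave-one-out outputs of Lie PCA span a Lie algebra that does not depend on the sample.
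The first step of the proof is the stationarity argument of \AA dlandsvik~\cite{Adlandsvik:88} and Nenashev~\cite{Nenashev:17}, in the form given by Taveira Blomenhofer and Casarotti~\cite{BlomenhoferC:23}.
That argument produces a subspace.
Our contribution is to show that this subspace is closed under the Lie bracket, and to extract the sample complexity from it.
A related phenomenon occurs for rational curves on threefolds, whose deformations sweep out a surface when the normal bundle is unbalanced~\cite{Shen:12}.

We construct these hidden Lie algebras in the next section.
Section~3 proves the above bounds, evaluates them for several families of manifolds, and shows that neither error term can be removed.
In Section~4, we drop the tangent spaces and show that $n^\sharp(M)$ also governs exact density estimation on homogeneous manifolds.
Section~5 lists some open problems.

\section{Derivation of the hidden Lie algebras}

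We call a manifold $M\subseteq\R^d$ \textbf{irreducible} if it is a closed connected real-analytic submanifold, or if it is the set of nonsingular points of an irreducible real algebraic set.
Some such hypothesis is needed, since two crossing lines have $n^\circ(M)=\infty$~\cite{CahillMP:20}.
Throughout, $d\geq2$, and $M$ is irreducible and spans $\R^d$.
(Ordinary PCA reduces to the spanning case.)
We write $\Sym(M):=\{A\in\GL(d):AM=M\}$, we denote its Lie algebra by $\sym(M)$, and we put
\[
r:=\dim M,\qquad c:=d-r\geq1,\qquad \ell:=\dim\sym(M).
\]
For $y\in M$, let $\pi_y(A)$ denote the component of $Ay$ that is normal to $M$ at $y$.
Then
\begin{equation}
\label{eq.sym}
\sym(M)=\bigcap_{y\in M}\ker\pi_y.
\end{equation}
Indeed, ($\subseteq$) follows by differentiating.
For ($\supseteq$), the flow of a vector field that is tangent to a closed submanifold preserves that submanifold.
In the algebraic case, $A$ acts on polynomials as a degree-preserving derivation that preserves the ideal of $M$, and so $e^{tA}$ preserves both the algebraic set and its nonsingular points.

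Given $x=(x_1,\ldots,x_n)\in M^n$ and exact tangent spaces, the kernel of the Lie PCA operator from~\cite{CahillMP:20} is
\[
K(x):=\bigcap_{i\in[n]}\ker\pi_{x_i}.
\]
Put $\kappa_n:=\min_{x\in M^n}\dim K(x)$, with $\kappa_0=d^2$.
We call a tuple \textbf{generic} if, for every $j$, each of its subtuples of length $j$ has kernel of dimension $\kappa_j$.
The minors of the map $A\mapsto(\pi_{x_i}(A))_{i\in[n]}$ are analytic (respectively, regular) functions of $x$.
By irreducibility, each minor vanishes either identically or on a closed null set.
It follows that the generic tuples form an open dense set of full measure, on which $K(x)$ varies smoothly.
In particular, the sample complexity $n^\circ(M)$ is the least $n$ for which $\kappa_n=\ell$.

We will track the number $\delta_n:=\kappa_{n-1}-\kappa_n$ of new constraints imposed by the $n$th sample.
By rank--nullity,
\begin{equation}
\label{eq.delta}
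\delta_{n+1}=\dim\pi_y(K(x))\qquad\text{for every generic }(x,y)\in M^n\times M.
\end{equation}

\begin{lemma}
\label{lem.increments}
It holds that $c=\delta_1=\cdots=\delta_d\geq\delta_{d+1}\geq\delta_{d+2}\geq\cdots$, and $\delta_n>0$ precisely when $n\leq n^\circ(M)$.
\end{lemma}

\begin{proof}
If $x_1,\ldots,x_n\in M$ are linearly independent, then the vectors $Ax_i$ can be prescribed freely, and so $\dim K(x)$ takes the least possible value $d^2-nc$.
Thus, $\delta_n=c$ for $n\leq d$.
Monotonicity follows from~\eqref{eq.delta}, since lengthening $x$ shrinks $K(x)$.
If $\delta_{n+1}=0$ and $x\in M^n$ is generic, then $\dim K(x,y)\geq\kappa_{n+1}=\dim K(x)$ for every $y\in M$, and so $K(x)=\sym(M)$ by~\eqref{eq.sym}.
Conversely, $\kappa_n=\ell$ forces $\delta_{n+1}=0$.
\end{proof}

Define the \textbf{excess} of a subspace $W\subseteq\R^{d\times d}$ by
\[
\exc(W):=\max_{y\in M}\dim\pi_y(W).
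\]
The maximum is attained on an open dense set, and it is zero only if $W\subseteq\sym(M)$.
Each sample imposes at most $\exc(W)$ constraints on $W$, and so
\begin{equation}
\label{eq.lower}
\kappa_n\geq\dim W-n\cdot\exc(W).
\end{equation}
If $H$ is a Lie subgroup of $\GL(d)$ with Lie algebra $\h$, then the action map $H\times M\to\R^d$ has rank $r+\dim\pi_y(\h)$ at $(g,y)$.
That is, $\exc(\h)=\dim HM-\dim M$, and the quantity from the introduction is
\[
n^\sharp(M)=\max\Big\{\frac{\dim\h-\ell}{\exc(\h)}:\h\text{ is a Lie algebra},~\sym(M)\subsetneq\h\subseteq\R^{d\times d}\Big\}.
\]
Since $\ell\leq\kappa_d=d^2-dc$, the choice $\h=\R^{d\times d}$ and the bound~\eqref{eq.lower} give
\begin{equation}
\label{eq.chain}
d\leq n^\star(M)\leq n^\sharp(M)\leq n^\circ(M).
\end{equation}

The following result supplies Lie algebras that achieve equality in~\eqref{eq.lower}.
We write $x_{-i}$ for the tuple obtained from $x$ by deleting $x_i$.

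\begin{theorem}
\label{thm.stall}
Suppose $m\geq2$ and $\delta_{m-1}=\delta_m=k$.
Then the subspace
\[
\h:=\sum_{i\in[m]}K(x_{-i})
\]
is the same for every generic $x\in M^m$.
It is a Lie algebra that contains $\sym(M)$, and
\[
\exc(\h)=k,\qquad\dim\h=\kappa_m+mk.
\]
\end{theorem}

An individual kernel $K(x)$ need not be closed under the bracket.
Our proof uses the following substitute:

\begin{lemma}
\label{lem.bracket}
Let $W_n$ denote the span of the kernels $K(x)$ over all generic $x\in M^n$.
Then $[K(x),K(x)]\subseteq W_n$ for every generic $x\in M^n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial.
Otherwise, extend two given members of $K(x)$ to smooth functions $A$ and $B$ on a neighborhood of $x$ in $M^n$ such that $A(z),B(z)\in K(z)$ for each $z$.
By the definition of $K$,
\[
X(z):=(A(z)z_i)_{i\in[n]},\qquad Y(z):=(B(z)z_i)_{i\in[n]}
\]
are tangent vector fields on $M^n$.
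Hence, so is their bracket, which the product rule gives as
\[
D_XY-D_YX=(C(z)z_i)_{i\in[n]},\qquad C:=D_XB-D_YA-[A,B].
\]
This means that $C(x)\in K(x)\subseteq W_n$.
Since $A$ and $B$ take values in the fixed subspace $W_n$, so do their derivatives $D_YA$ and $D_XB$.
It follows that $[A(x),B(x)]\in W_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.stall}]
Put $n:=m-2$ and $W:=W_n$, and note that $W\supseteq\sym(M)$.

First, we show that $\exc(W)=k$.
Select finitely many generic $n$-tuples whose kernels span $W$, along with $y\in M$ such that $\dim\pi_y(W)=\exc(W)$.
Both properties persist under small perturbations, and so we may assume that all of these points together form a generic tuple.
Let $S$ consist of any $n$ of the points other than $y$, and let $z\neq y$ be one more.
By~\eqref{eq.delta}, the subspaces $\pi_y(K(S,z))\subseteq\pi_y(K(S))$ have dimensions $\delta_m$ and $\delta_{m-1}$, and so they are equal.
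Consequently, $\pi_y(K(S))$ is unchanged when a member of $S$ is exchanged for $z$.
By repeated exchanges, it does not depend on $S$.
Since the kernels $K(S)$ span $W$, we conclude that $\pi_y(W)=\pi_y(K(S))$, which has dimension $k$.

Next, we fix any generic $x\in M^m$ and show that $W=\sum_iK(x_{-i})$.
For $i\neq j$, let $x_{-ij}$ denote the generic $n$-tuple that omits both $x_i$ and $x_j$.
Then
\begin{equation}
\label{eq.two}
K(x_{-i})+K(x_{-j})\subseteq K(x_{-ij})\subseteq W,
\end{equation}
which gives one inclusion.
By~\eqref{eq.delta}, the subspace $\pi_{x_i}(K(x_{-i}))$ has dimension $k=\exc(W)$, and so it equals $\pi_{x_i}(W)$.
Meanwhile, $\pi_{x_j}$ vanishes on $K(x_{-i})$ for $j\neq i$.
Thus, the map
\[
W\to\bigoplus_{i\in[m]}\pi_{x_i}(W),\qquad A\mapsto(\pi_{x_i}(A))_{i\in[m]}
\]
is already surjective on $\sum_iK(x_{-i})$, and this sum contains its kernel $K(x)$.
It follows that $W=\sum_iK(x_{-i})$ and $\dim W=\kappa_m+mk$.

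Finally, \eqref{eq.two} places any two of the summands in the kernel of a common generic $n$-tuple.
Lemma~\ref{lem.bracket} then gives $[W,W]\subseteq W$.
\end{proof}

Since $\delta_n$ can decrease at most $c$ times, Theorem~\ref{thm.stall} and~\eqref{eq.lower} imply the exact formula
\[
\kappa_n=\max_{\h\supseteq\sym(M)}\big(\dim\h-n\cdot\exc(\h)\big)
\]
for all but at most $c$ values of $n$, where the maximum is over Lie algebras.

\section{Sample complexity for general manifolds}

We are now in a position to prove our main result.

\begin{theorem}
\label{thm.main}
Every irreducible manifold $M$ of dimension $r$ and codimension $c$ that spans $\R^d$ satisfies
\begin{itemize}
\item[(a)]
$n^\sharp(M)\leq n^\circ(M)\leq n^\sharp(M)+\min\{\frac{c-1}{2},\sqrt{2rd}\}$, and
\item[(b)]
$n^\circ(M)<\frac43\,n^\sharp(M)$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bound is~\eqref{eq.chain}.
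Let $m\leq n^\circ(M)$ be the largest index for which $\delta_{m-1}=\delta_m$.
By Lemma~\ref{lem.increments}, this index exists and $m\geq d$.
Put $k:=\delta_m$ and $j:=n^\circ(M)-m$.
Then
\[
c\geq k=\delta_m>\delta_{m+1}>\cdots>\delta_{m+j}\geq1.
\]
It follows that $j\leq k-1$ and
\begin{equation}
\label{eq.tail}
\frac{j(j+1)}{2}\leq\delta_{m+1}+\cdots+\delta_{m+j}=\kappa_m-\ell\leq\kappa_d=rd.
\end{equation}
The Lie algebra from Theorem~\ref{thm.stall} has excess $k\geq1$, and so
\begin{equation}
\label{eq.witness}
n^\sharp(M)\geq\frac{\kappa_m+mk-\ell}{k}\geq m+\frac{j(j+1)}{2k}.
\end{equation}

For (a), subtracting gives
\[
n^\circ(M)-n^\sharp(M)\leq\sum_{i=1}^j\Big(1-\frac ik\Big)\leq\min\Big\{\frac{k-1}{2},~j\Big\},
\]
and $j\leq\sqrt{2rd}$ by~\eqref{eq.tail}.

For (b), put $v:=j/d\in[0,1)$.
By~\eqref{eq.tail}, we have $r\geq dv^2/2$, and so $k\leq d-r\leq d(1-v^2/2)$.
Since $m\geq d$ and $j\geq j^2/(2k)$, the bound~\eqref{eq.witness} gives
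\[
\frac{n^\circ(M)}{n^\sharp(M)}
\leq\frac{m+j}{m+j^2/(2k)}
\leq\frac{d+j}{d+j^2/(2k)}
\leq(1+v)\Big(1-\frac{v^2}{2}\Big).
\]
The right-hand side is maximized at $v=(\sqrt7-1)/3$, where it is less than $1.32$.
\end{proof}

Since $n^\sharp(M)\geq d$, part~(a) gives $n^\circ(M)=(1+o(1))\,n^\sharp(M)$ whenever $r/d\to0$, or $c/d\to0$, or $n^\sharp(M)/d\to\infty$.
The first of these is the usual regime of manifold learning.
In low codimension, the answer is exact:

\begin{theorem}
\label{thm.low}
If $c=1$, then $n^\circ(M)=n^\star(M)$.
If $c=2$, then $n^\circ(M)=\lceil n^\sharp(M)\rceil$.
In the latter case, $n^\circ(M)=n^\star(M)$ if and only if $n^\star(M)$ is an integer and every Lie algebra $\h\supseteq\sym(M)$ of excess one satisfies $\dim\h\leq\ell+n^\star(M)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.main}(a), the integer $n^\circ(M)$ lies in $[n^\sharp(M),n^\sharp(M)+\frac12]$.
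Furthermore, the Lie algebras of excess $c$ contribute exactly $n^\star(M)$ to the maximum that defines $n^\sharp(M)$.
\end{proof}

In particular, the equality proved for quadrics in~\cite{CahillMP:20} holds for every irreducible hypersurface.
In higher codimension, the advantage of maximizing over Lie algebras is that they can be classified.
The next result illustrates this.
It applies, for example, to any irreducible rotation-invariant manifold of spherical harmonics of a fixed degree, whether or not it is a single orbit.

\begin{theorem}
\label{thm.simple}
Suppose $\sym(M)$ contains a Lie algebra $\mathfrak a$ whose complexification is simple and acts irreducibly on $\C^d$.
Then
\[
n^\star(M)\leq n^\circ(M)\leq\max\{n^\star(M),3d\}+\frac{c-1}{2}\leq\frac72\,n^\star(M).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.main}(a) and~\eqref{eq.chain}, it suffices to show that $(\dim\h-\ell)/\exc(\h)\leq\max\{n^\star(M),3d\}$ for every Lie algebra $\h\supsetneq\sym(M)$.
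Since $\h_\C$ acts irreducibly, we have $\mathfrak s\subseteq\h_\C\subseteq\mathfrak s\oplus\C\operatorname{id}$ for a semisimple $\mathfrak s\supseteq\mathfrak a_\C$.

We claim that $\mathfrak s$ is simple.
If not, then $\C^d=V_1\otimes V_2$ for nontrivial irreducible $\mathfrak a_\C$-modules $V_1$ and $V_2$.
Each $\operatorname{End}(V_i)$ contains the trivial and adjoint modules, both of which are self-dual.
Then $\operatorname{End}(V_1)\otimes\operatorname{End}(V_2)$ has two independent invariants, contradicting Schur's lemma.

The irreducible modules of a simple Lie algebra that have smaller dimension than the algebra are listed in~\cite{AndreevVE:67}.
According to this list, either $\mathfrak s$ is conjugate to one of $\mathfrak{sl}_d$, $\mathfrak{sp}_d$ and $\mathfrak{so}_d$, or else $\dim\mathfrak s<3d$.
(The extreme case is $E_6$ acting on $\C^{27}$.)
If $\dim\mathfrak s<3d$, then our ratio is at most $\dim\h\leq3d$.
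If $\exc(\h)=c$, then it is at most $n^\star(M)$.
This covers $\mathfrak{sl}_d$ and $\mathfrak{sp}_d$, for which $\mathfrak sy=\C^d$ whenever $y\neq0$.
For $\mathfrak{so}_d$, we have $\dim\mathfrak sy=d-1$, and so the only remaining case is $\exc(\h)=c-1\geq1$.
Then $\exc(\h)\geq c/2$, and the ratio is at most $\frac2c(\binom d2+1-\ell)\leq n^\star(M)$.
\end{proof}

Finally, we show that the additive error in Theorem~\ref{thm.main} is optimal to within one sample as a function of $c$, and that the multiplicative error does not vanish in high dimensions:

\begin{theorem}
\label{thm.sharp}
There exist closed connected analytic spanning manifolds $M$ such that
\begin{itemize}
\item[(a)]
$n^\circ(M)\geq n^\sharp(M)+\frac{c-3}{2}$, for any prescribed codimension $c\geq3$;
\item[(b)]
$n^\circ(M)\geq(1+\epsilon)\,n^\sharp(M)$, for an absolute constant $\epsilon>0$ and arbitrarily large $d$.
\end{itemize}
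\end{theorem}

Both examples rest on the fact that it takes $k-1$ vectors to determine an antisymmetric $k\times k$ matrix, whereas a constraint count suggests about $k/2$.
The following lemma transplants this defect to Lie PCA.
We write $\mathfrak{so}(k)$ for the real antisymmetric matrices.
We use the fact that $t$ and the functions $e^{\lambda t}$ are algebraically independent when the exponents $\lambda$ are linearly independent over $\mathbb{Q}$.

\begin{lemma}
\label{lem.transplant}
Let $Y\subseteq\R^a$ be the zero set of an analytic map $f\colon\R^a\to\R^{c_0}$ that is a submersion along $Y$.
Suppose that $Y$ is connected and spans $\R^a$, and that each coordinate of $f$ is a function of at most $s$ linear forms.
Take $k\geq2$ and linear maps $t\colon\R^a\to\R$ and $w,q\colon\R^a\to\R^k$ such that $t$ is nonconstant on $Y$, $q$ is surjective, and
\begin{equation}
\label{eq.hyp}
t\circ\sym(Y)=\{0\},\qquad w\circ\sym(Y)=\mathfrak{so}(k)\circ q.
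\end{equation}
Put $d:=a+ks$ and $N:=sd$.
Then there is a closed connected analytic manifold $M$ of codimension $c_0+k$ that spans $\R^d$ and satisfies
\[
n^\sharp(M)\leq N+\frac k2,\qquad n^\circ(M)\geq N+k-1.
\]
\end{lemma}

\begin{proof}
The coordinates and the partial derivatives of $f$ generate a field $\mathcal K$ of meromorphic functions on $Y$ of finite transcendence degree over $\R$.
We may therefore select functions $\nu\colon Y\to\R^s$, $\psi\colon Y\to\R$ and $\chi\colon Y\to\R^k$ whose entries have the form $e^{\lambda t}$ and are algebraically independent over $\mathcal K$.
Put
\[
M:=\{z=(y,X)\in Y\times\R^{k\times s}:X\nu+\psi w=\chi\}.
\]
Solving for the first column of $X$ exhibits $M$ as a graph over $Y\times\R^{k\times(s-1)}$.
On $M$, the field $\mathcal K(X,\nu,\psi)$ contains $\nu$, $\psi$, $\chi$ and the last $s-1$ columns of $X$, and so counting transcendence degrees gives that
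\begin{equation}
\label{eq.indep}
\text{the entries of $X$, $\nu$ and $\psi$ are algebraically independent over $\mathcal K$.}
\end{equation}
In particular, $M$ spans $\R^d$.

Given $A\in\R^{d\times d}$, let $\alpha_A(z)$ and $\beta_A(z)$ denote the derivatives of $f$ and of $X\nu+\psi w-\chi$ at $z\in M$ in the direction $Az$.
Then $\pi_z(A)=0$ precisely when both vanish.
Put $W:=\{A:\alpha_A\equiv0\}$, and write $Az=(\phi y+\phi'X,\dot X)$.
By~\eqref{eq.indep}, we have $A\in W$ if and only if $\phi\in\sym(Y)$ and every $v$ in the range of $\phi'$ is tangent to $Y$ at all points.
For such a $v$, every matrix $vg^\top$ lies in $\sym(Y)$.
Then~\eqref{eq.hyp} gives $t(v)=0$, and also $w(v)=0$, since no antisymmetric matrix has rank one.
Thus, every $A\in W$ satisfies
\[
\beta_A=Cu+\psi\,\Omega q,\qquad u:=\nu\otimes z\in\R^N,
\]
where $Cu=\dot X\nu$ and $\Omega q=w\phi$.
Every pair $(C,\Omega)\in\R^{k\times N}\times\mathfrak{so}(k)$ arises in this way.
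The entries of $u$ and $\psi q$ are linearly independent on $M$, and so this identifies $W/\sym(M)$ with $\R^{k\times N}\times\mathfrak{so}(k)$.

To bound $n^\circ(M)$, take $N+k-2$ generic points $z_i$ such that $u(z_1),\ldots,u(z_N)$ form a basis.
There is a matrix $\Gamma$ for which $\psi q-\Gamma u$ vanishes at the first $N$ points, and there is a nonzero $\Omega\in\mathfrak{so}(k)$ that annihilates its values at the other $k-2$ points.
The nonzero pair $(-\Omega\Gamma,\Omega)$ then gives a member of $K(z_1,\ldots,z_{N+k-2})$ outside of $\sym(M)$.

To bound $n^\sharp(M)$, take any subspace $\h\supseteq\sym(M)$.
Let $j_1$ denote the generic rank of $A\mapsto\alpha_A(z)$ on $\h$, and put $j_0:=\exc(\h\cap W)$, so that $j_0+j_1\leq\exc(\h)$.
Each coordinate of $\alpha_A$ depends on only $s$ linear combinations of the rows of $A$, and so it ranges over a space of analytic functions of dimension at most $N$.
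Hence, there are $N$ points at which $\alpha_A$ vanishes only if $A\in W$, and
\[
\dim\h-\dim(\h\cap W)\leq j_1N.
\]
Next, let $E:=(\h\cap W)/\sym(M)$, viewed as a space of pairs.
The map $(C,\Omega)\mapsto Cu+\psi\,\Omega q$ has rank at most $j_0$ on $E$ at every point of $M$.
Applying~\eqref{eq.indep} to its minors, the same holds for every $y\in Y$ and all real values of $X$, $\nu$ and $\psi$.
Taking $\psi=0$ and $N$ choices of $u$ that form a basis, we find that the projection of $E$ onto its first component has dimension at most $j_0N$.

It remains to bound the dimension of $E_0:=\{\Omega:(0,\Omega)\in E\}$.
Select a basis $q_1,\ldots,q_k$ of $\R^k$ from $q(Y)$.
The functionals $\Omega\mapsto q_i^\top\Omega q_{i'}$ with $i<i'$ span the dual of $E_0$.
Choose a basis from among them, and view it as a graph on $[k]$.
The edges at vertex $i$ are independent functionals that factor through $\Omega\mapsto\Omega q_i$, which has rank at most $j_0$.
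Thus, every degree is at most $j_0$, and $\dim E_0\leq j_0k/2$.
In total,
\[
\dim\h-\ell\leq j_1N+j_0N+\frac{j_0k}{2}\leq\Big(N+\frac k2\Big)\exc(\h).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
For (a), put $k:=c-1$ and $Y:=\{(t,w)\in\R\times\R^k:\|w\|^2=e^t\}$.
A linear vector field $(\dot t,\dot w)$ is tangent to $Y$ precisely when $2\langle w,\dot w\rangle=\|w\|^2\dot t$ on $Y$.
No nonzero polynomial vanishes on $Y$, and so comparing degrees gives $\dot t=0$ and $\dot w=\Omega w$ with $\Omega\in\mathfrak{so}(k)$.
Now apply Lemma~\ref{lem.transplant} with $q=w$ and $s=k+1$.

For (b), it suffices to satisfy the hypotheses of Lemma~\ref{lem.transplant} with $a=O(k)$ and $s=4$, since then $N=O(k)$.
The difficulty is to force antisymmetry using equations that each involve only four linear forms.
We proceed in three steps.

\medskip

\textbf{Step I.}
We transpose a matrix in a bounded number of operations.
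Index rows and columns from zero.
A \textbf{program} starts from $B_0=[S~~0]\in\R^{k\times2k}$ with $S\in\R^{k\times k}$ and computes $B_1,\ldots,B_m\in\R^{k\times2k}$, each from earlier matrices by one of the following instructions:
\begin{itemize}
\item[(i)]
$B_j=PB_i+P'B_{i'}$ for fixed matrices $P$ and $P'$;
\item[(ii)]
$B_j=B_iQ_j$ for a fixed matrix $Q_j$;
\item[(iii)]
$B_j$ is obtained from $B_i$ by shifting each row $\alpha$ by $\alpha$ places, all to the right or all to the left, provided that for every input $S$ only zeros leave the matrix.
\end{itemize}
We claim that some program with $m=O(1)$ outputs $B_m=[S+S^\top~~0]$.
By storing real and imaginary parts separately, we may work with complex matrices.
Put $\zeta:=e^{\pi\sqrt{-1}/k}$ and $\omega:=\zeta^2$, let $F:=(\omega^{\alpha\beta})$ denote the $k\times k$ Fourier matrix, and let $\mathcal H(S)$ denote the entrywise product of $F$ and $S$.
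Following Bluestein~\cite{Bluestein:70}, write $\omega^{\alpha\beta}=\zeta^{(\alpha+\beta)^2}\zeta^{-\alpha^2}\zeta^{-\beta^2}$.
Then $\mathcal H$ is computed by scaling rows and columns, shifting right, scaling columns, and shifting left.
Next, the identity
\[
\sum_{\mu,\mu'=0}^{k-1}\omega^{\mu\mu'+\mu(\alpha+\alpha')+\mu'(\beta+\beta')}=k\,\omega^{-(\alpha+\alpha')(\beta+\beta')}
\]
shows that the $(\alpha,\beta)$ entry of $\mathcal H(F\,\mathcal H(F\,\mathcal H(S)F)F)$ is $k\sum_{\alpha',\beta'}\omega^{-\alpha\beta'-\alpha'\beta}S_{\alpha'\beta'}$.
That is, this matrix equals $k\overline FS^\top\overline F$, and the claim follows.
(This is a Fourier version of rotating an image by three shears~\cite{Paeth:86}.)

\medskip

\textbf{Step II.}
We encode the program as a linear system.
Let $\xi$, $\gamma_1$, $\gamma_2$, $\theta_j$ and $\theta_j'$ be functions of the form $e^{\lambda t}$ with rationally independent exponents, and put $p:=(1,\xi,\ldots,\xi^{2k-1})^\top$ and $\gamma:=\gamma_1+\gamma_2$.
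Let $U$ be the real span of
\begin{itemize}
\item
$t$, $\gamma$ and the entries of $p$,
\item
the first $k$ entries of $\theta_0p$, and
\item
the entries of $\theta_jp+\theta_j'Q_jp$ for each instruction $j$ of type~(ii).
\end{itemize}
Then $\dim U=O(k)$.
Consider unknown vectors $b_j$ and $h_j$ of length $k$, subject to $h_0=\theta_0b_0$, $h_{m+1}=\theta_{m+1}b_m$, and one equation for each instruction according to its type:
\[
\text{(i)}~~b_j=Pb_i+P'b_{i'},\qquad
\text{(ii)}~~h_j=\theta_jb_i+\theta_j'b_j,\qquad
\text{(iii)}~~b_j=\operatorname{diag}(\xi^{\pm\alpha})\,b_i.
\]
We abbreviate this system as $\Lambda(t)b=0$, where $b$ collects all of the unknowns.

We claim that the solutions with entries in $U$ are given by $b_j=B_jp$, where the program is run on an arbitrary $S\in\mathfrak{so}(k)$.
These are solutions by construction.
For the converse, view the members of $U$ as polynomials in $t$ and the chosen exponentials.
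Those divisible by $\theta_0$ are spanned by the first $k$ entries of $\theta_0p$, and so $b_0=[S~~0]p$ for some $S$.
Equations of types (i) and (iii) clearly propagate the identity $b_j=B_jp$.
For type~(ii), we have
\[
\theta_j'(b_j-B_iQ_jp)=h_j-B_i(\theta_jp+\theta_j'Q_jp)\in U^k.
\]
Any member of $U$ that involves $\theta_j'$ also contains a monomial $\theta_j\xi^\alpha$, and so no nonzero member is divisible by $\theta_j'$.
Thus, $b_j=B_iQ_jp$.
Finally, no member of $U$ involves $\theta_{m+1}$, and so $b_m=0$, meaning $S+S^\top=0$.

\medskip

\textbf{Step III.}
We construct $Y$.
Let the entries of $x(t)$ form a basis of $U$ that begins with $t$ and $\gamma$.
Let $\eta(t)$ be a vector of further exponentials, keeping all exponents rationally independent, and put
\[
Y:=\{(x(t),b):t\in\R,~\Lambda(t)b=\eta(t)\}\subseteq\R^a,\qquad a=O(k).
\]
Every scalar equation involves $t$ and at most three other linear forms.
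Each equation in Step~II determines its own left-hand side, and so $Y$ is a graph over $t$ and the remaining unknowns.
Thanks to $\eta$, the count that gave~\eqref{eq.indep} shows that the entries of $b$ are algebraically independent over $\R(t,\xi,\gamma_1,\gamma_2,\theta_j,\theta_j')$.
In particular, $Y$ spans $\R^a$.
Put $w:=b_0$, and let $q$ be the linear map that reads $(1,\xi,\ldots,\xi^{k-1})^\top$ from $x(t)$.

To verify~\eqref{eq.hyp}, take a linear vector field $(\dot x,\dot b)$ that is tangent to $Y$.
Then $\dot x=x'(t)\dot t$.
The entry $\gamma'$ of $x'(t)$ is transcendental over the field generated by the coordinates of $Y$, and so $\dot t=0$ and $\dot x=0$.
Write $\dot b=\phi x+\phi'b$.
By the independence of $b$, the condition $\Lambda(t)\dot b=0$ says that $\phi x(t)$ and every column of $\phi'$ solve the system in Step~II.
All of these have entries in $U$, and so each has $b_0$-block of the form $Sq$ with $S\in\mathfrak{so}(k)$.
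For a column of $\phi'$, this block is constant, so that $S$ is supported on one column, and therefore $S=0$.
Hence, $\dot w\in\mathfrak{so}(k)\circ q$.
Conversely, each $S\in\mathfrak{so}(k)$ gives a solution $\phi x(t)$, and thereby a tangent field $(0,\phi x)$ with $\dot w=Sq$.
\end{proof}

\section{Application to density estimation}

So far, we have studied one algorithm and supplied it with exact tangent spaces.
In this section, the data consists of points alone, and any estimator is allowed.
Let $\mathcal M$ denote the set of all orbits of compact connected subgroups of $\GL(d)$ that span $\R^d$.
Each $M\in\mathcal M$ is irreducible, and $\Sym(M)$ is compact, since it preserves a compact spanning set.
The identity component of $\Sym(M)$ acts transitively on $M$, and so $M$ carries a unique invariant probability distribution.
An estimator that identifies $M$ can therefore produce arbitrarily many exact draws from this distribution.

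Given $x_1,\ldots,x_n\in\R^d$, we propose to solve the program
\begin{equation}
\label{eq.program}
\text{minimize}\quad(n-d)\dim L-\dim\sym(L)\quad\text{subject to}\quad L\in\mathcal M,\quad x_1,\ldots,x_n\in L.
\end{equation}
This is in the spirit of minimum description length~\cite{Rissanen:78}: dimension is penalized and symmetry is rewarded.
The program has no hyperparameters, and it requires no knowledge of the group or of the dimension.
Nevertheless, its sample complexity is optimal up to a constant factor for every manifold in $\mathcal M$:

\begin{theorem}
\label{thm.density}
Fix $M\in\mathcal M$, and draw $x_1,\ldots,x_n$ independently from a distribution that has a density on $M$.
\begin{itemize}
\item[(a)]
If $n\geq n^\circ(M)+2d$, and in particular if $n\geq\frac{10}{3}n^\sharp(M)$, then almost surely, $M$ is the unique minimizer of~\eqref{eq.program}.
\item[(b)]
Suppose $n<n^\circ(M)$, as is the case if $n<n^\sharp(M)$.
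Independently draw $B$ from a distribution that has a density on $\GL(d)$.
Then every measurable estimator that receives $Bx_1,\ldots,Bx_n$ outputs $BM$ with probability zero, even if it knows $M$.
\end{itemize}
\end{theorem}

The link with Lie PCA is the map
\[
\Phi_n\colon\GL(d)\times M^n\to(\R^d)^n,\qquad\Phi_n(B,x):=(Bx_i)_{i\in[n]}.
\]
Its differential annihilates $(\dot B,\dot x)$ precisely when $B^{-1}\dot Bx_i=-\dot x_i$ for every $i$, and so its kernel is isomorphic to $K(x)$.
After restricting to generic $x$, the map $\Phi_n$ therefore has constant rank, and its fibers are manifolds of dimension $\kappa_n$.

We use three standard facts.
First, every compact subgroup of $\GL(d)$ is a real algebraic set~\cite{OnishchikV:90}, and so its orbits are semialgebraic.
Second, these subgroups fall into countably many conjugacy classes, since each is conjugate to a closed subgroup of $\operatorname{O}(d)$~\cite{Palais:60}.
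Third, for a semialgebraic map, the dimension of the domain minus that of the image lies between the smallest and largest dimensions of a nonempty fiber~\cite{BochnakCR:13}.
With these, we can control all competitors in~\eqref{eq.program} at once:

\begin{lemma}
\label{lem.competitors}
Fix $M\in\mathcal M$ and $n\geq m:=n^\circ(M)$.
For almost every $x\in M^n$, every $L\in\mathcal M$ that contains $x_1,\ldots,x_n$ satisfies
\begin{equation}
\label{eq.count}
nr+\ell'\leq d+(m-1)r'+\ell+(n-m)u,
\end{equation}
where $r':=\dim L$, $\ell':=\dim\sym(L)$ and $u:=\dim(L\cap M)$.
\end{lemma}

\begin{proof}
Fix integers $r'$, $\ell'$ and $u$ that violate~\eqref{eq.count}, along with a compact connected subgroup $G\leq\GL(d)$ of dimension $\ell'$.
Let $\mathcal E$ denote the set of $(B,x)\in\GL(d)\times M^n$ such that $(x_1,\ldots,x_m)$ is generic and the orbit $B^{-1}GBx_1$ contains every $x_i$, has dimension $r'$, and meets $M$ in a set of dimension $u$.
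This set is semialgebraic.

We bound its dimension in three stages.
The tuple $(Bx_1,\ldots,Bx_m)$ lies in a single $r'$-dimensional orbit of $G$, and so it ranges over a set of dimension at most $d+(m-1)r'$.
Given this tuple, $(B,x_1,\ldots,x_m)$ lies in a fiber of $\Phi_m$, which has dimension $\kappa_m=\ell$.
Given these, each of the remaining $n-m$ points lies in a set of dimension $u$.
Thus, $\dim\mathcal E$ is at most the right-hand side of~\eqref{eq.count}, which is less than $nr+\ell'$.

If $(B,x)\in\mathcal E$, then $(gB,x)\in\mathcal E$ for every $g\in G$.
Hence, the projection of $\mathcal E$ to $M^n$ has dimension at most $\dim\mathcal E-\ell'<nr$, and so it is a null set.
Discard these null sets for all choices of the integers and for one $G$ from each conjugacy class, along with the tuples that are not generic.
Any $L\in\mathcal M$ is an orbit of the identity component of $\Sym(L)$, which equals $B^{-1}GB$ for some $B$ and one of the chosen groups $G$.
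The result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.density}]
For (a), Theorem~\ref{thm.main}(b) and~\eqref{eq.chain} give $n^\circ(M)+2d\leq\frac{10}{3}n^\sharp(M)$.
Now suppose $n-m\geq2d$, and take any feasible $L\neq M$.
By Lemma~\ref{lem.competitors}, the amount by which its objective exceeds that of $M$ is
\[
\Delta:=(n-d)(r'-r)-\ell'+\ell\geq(n-m)(r'-u)+r'-d(r'-r+1).
\]
Note that $r'\geq1$, since $L$ is connected and spans $\R^d$.
If $r'<r$, then $\Delta\geq r'$.
If $r'>r$, then $r'-u\geq r'-r\geq\frac12(r'-r+1)$, and again $\Delta\geq r'$.
If $r'=r$, then $u<r$, since two closed connected analytic submanifolds that share a relatively open piece coincide, and so $\Delta\geq r'+d$.
In every case, $\Delta>0$.

For (b), we may restrict to generic $x$.
Consider the fiber of $\Phi_n$ over a data set $y$.
The pairs $(B,x)$ in this fiber at which the estimator succeeds all have the same $BM$.
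As such, $B$ lies in a single coset of $\Sym(M)$, and it determines $x=B^{-1}y$.
These pairs are therefore contained in an $\ell$-dimensional manifold, whereas the fiber has dimension $\kappa_n>\ell$.
The success event thus meets every fiber in a null set.
By the constant rank theorem and Fubini's theorem, it is null in $\GL(d)\times M^n$.
\end{proof}

\section{Discussion}

We have shown that, up to the errors in Theorem~\ref{thm.main}, Lie PCA exceeds the constraint count only when the manifold lies in a larger manifold with disproportionately many symmetries.
Several questions remain.
First, our characterization of $n^\circ(M)=n^\star(M)$ is exact only in codimension at most two, and Theorem~\ref{thm.sharp} shows that the formula $n^\circ(M)=\lceil n^\sharp(M)\rceil$ fails in general.
Our counterexamples are far from homogeneous.
Is $n^\circ(M)-n^\sharp(M)$ bounded by an absolute constant for $M\in\mathcal M$?
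Second, the largest possible value of $n^\circ(M)/n^\sharp(M)$ in high dimensions lies between $1+\epsilon$ and $4/3$, and we do not know where.
Third, all of our results concern noiseless data.
A quantitative form of Theorem~\ref{thm.stall} might show that a nearly constant rate of progress places the leave-one-out outputs near a Lie algebra, which would bear on the rounding problem posed in~\cite{CahillMP:20}.
Finally, we make no claim that~\eqref{eq.program} can be solved efficiently.
With tangent spaces, $n^\circ(M)$ samples and linear algebra suffice, and without them, Theorem~\ref{thm.density} gives that the required number of samples at most triples.
For which groups can this be achieved in polynomial time?

\begin{thebibliography}{WW}

\bibitem{Adlandsvik:88}
B.\ \AA dlandsvik,
Varieties with an extremal number of degenerate higher secant varieties,
J.\ Reine Angew.\ Math.\ 392 (1988) 16--26.

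\bibitem{AndreevVE:67}
E.\ M.\ Andreev, \`E.\ B.\ Vinberg, A.\ G.\ \`Elashvili,
Orbits of greatest dimension in semi-simple linear Lie groups,
Funct.\ Anal.\ Appl.\ 1 (1967) 257--261.

\bibitem{Bluestein:70}
L.\ Bluestein,
A linear filtering approach to the computation of discrete Fourier transform,
IEEE Trans.\ Audio Electroacoust.\ 18 (1970) 451--455.

\bibitem{BochnakCR:13}
J.\ Bochnak, M.\ Coste, M.-F.\ Roy,
Real Algebraic Geometry,
Springer, 1998.

\bibitem{CahillMP:20}
J.\ Cahill, D.\ G.\ Mixon, H.\ Parshall,
Lie PCA:\ Density estimation for symmetric manifolds,
arXiv:2008.04278.

\bibitem{EnnesT:23}
H.\ Ennes, R.\ Tinarrage,
LieDetect:\ Detection of representation orbits of compact Lie groups from point clouds,
arXiv:2309.03086.

\bibitem{LandesmanP:16}
A.\ Landesman, A.\ Patel,
Interpolation problems:\ Del Pezzo surfaces,
arXiv:1601.05840.

\bibitem{LarsonV:23}
E.\ Larson, I.\ Vogt,
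Interpolation for Brill--Noether curves,
Forum Math.\ Pi 11 (2023) e25.

\bibitem{MixonV:24}
D.\ G.\ Mixon, B.\ Vose,
Recovering a group from few orbits,
arXiv:2411.17434.

\bibitem{Nenashev:17}
G.\ Nenashev,
A note on Fr\"oberg's conjecture for forms of equal degrees,
C.\ R.\ Math.\ 355 (2017) 272--276.

\bibitem{OnishchikV:90}
A.\ L.\ Onishchik, \`E.\ B.\ Vinberg,
Lie Groups and Algebraic Groups,
Springer, 1990.

\bibitem{OttoZKB:23}
S.\ E.\ Otto, N.\ Zolman, J.\ N.\ Kutz, S.\ L.\ Brunton,
A unified framework to enforce, discover, and promote symmetry in machine learning,
arXiv:2311.00212.

\bibitem{Paeth:86}
A.\ W.\ Paeth,
A fast algorithm for general raster rotation,
Graphics Interface 1986, 77--81.

\bibitem{Palais:60}
R.\ S.\ Palais,
The classification of $G$-spaces,
Mem.\ Amer.\ Math.\ Soc.\ 36, 1960.

\bibitem{Rissanen:78}
J.\ Rissanen,
Modeling by shortest data description,
Automatica 14 (1978) 465--471.

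\bibitem{Shen:12}
M.\ Shen,
On the normal bundles of rational curves on Fano 3-folds,
Asian J.\ Math.\ 16 (2012) 237--270.

\bibitem{TahmasebiJ:24}
B.\ Tahmasebi, S.\ Jegelka,
Sample complexity bounds for estimating probability divergences under invariances,
ICML 2024.

\bibitem{BlomenhoferC:23}
A.\ Taveira Blomenhofer, A.\ Casarotti,
Nondefectivity of invariant secant varieties,
arXiv:2312.12335.

\end{thebibliography}
\end{document}
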